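\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}^2}
\newcommand{\EP}{{\mathcal{E}^2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of well-posedness for stochastic reaction-diffusion
equations on networks with delayed dynamic boundary conditions}
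\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cordoni and Di Persio on the existence
and uniqueness of a mild solution to a reaction-diffusion equation on a finite
network, with multiplicative space-time white noise and dynamic, time-delayed
vertex conditions. The diffusion coefficients are $C^1$ and strictly positive,
the delay is given by a finite measure on a bounded interval, and the
non-linear coefficients are bounded and Lipschitz. Both the generation of the
underlying semigroup and its Hilbert--Schmidt estimate rest on the mass balance
for the Dirichlet heat equation on an interval. No sign or symmetry condition
on the vertex law is needed.
\end{abstract}

\section{Introduction}

Randomly forced diffusions on networks arise in several applications, notably
in models of signal propagation in neurons, see, e.g., \cite{BMZ}. They are
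usually studied by collecting the values on the edges and at the vertices into
one vector, which solves an evolution equation in a product space; we refer to
the monograph \cite{Mug} for this approach.

The properties of the resulting semigroup depend on the vertex conditions.
Dynamic conditions are treated by means of sesquilinear forms in \cite{MR,BMZ},
while Gaussian estimates on the graph are used to handle the noise in
\cite{DZ,CDPg}. More recent works allow polynomial reaction terms, by means of
analytic semigroups \cite{KS}, or general metric measure spaces, by means of
Markov transition densities \cite{FSY}. The equations in these works have no
delay. A delay adds a shift component to the semigroup, which is then neither
self-adjoint nor analytic.

For delayed dynamic conditions, existence and uniqueness of a mild solution is
the main result of Cordoni and Di Persio \cite[Th.~4.3 and 4.5]{CDP}, and we
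know of no other proof of it. They start from the undelayed semigroup on the
graph, obtained by form methods. They adjoin the history through a resolvent
computation, and add the delay term by the Miyadera--Voigt theorem. They then
take a Hilbert--Schmidt bound for the undelayed semigroup from \cite{BCM}, and
transfer it to the delayed one by an absorption argument in two time variables,
which needs a separate check of finiteness.

In the present work we prove the same theorem without ever using the undelayed
problem on the graph. We compare the full system directly with the heat flow
$S(t)$ on the disconnected edges, with zero values at the endpoints. That flow
has no history, and it fails to solve the linear system only because of its
flux into the vertices. The total flux is bounded by the mass that the edges
lose. This loss is small for short times, which gives the semigroup. It is also
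at most the initial mass, which gives, by one use of Duhamel's formula, the
smoothing needed for the noise. We assume a finite delay measure, bounded
Lipschitz non-linearities and strictly positive $C^1$ diffusion coefficients.
Positivity is written in \cite{CDP} as holding almost everywhere, but the
statement there requires it everywhere, see Remark~\ref{REM:pos}.

The individual tools are known. Removing boundary values by a harmonic lifting
goes back to \cite{Gre,CENN}. The estimate of the delay term is that of
\cite{BP}, also used in \cite{CDP}. Controlling a perturbation by a loss of
mass is the idea behind the theorem of Kato and Voigt on substochastic
semigroups \cite{Kat,Voi}. Smoothing under other kinds of perturbations is
studied in \cite{AM,GM}. The passage from smoothing to Hilbert--Schmidt bounds
is classical, and so is the final fixed point argument, in which we use the
factorization method of \cite{DKZ}. Our contribution is the observation that a
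single flux inequality on an interval serves for both of the deterministic
steps.

Sec.~\ref{SEC:frame} fixes the notation and the assumptions. In
Sec.~\ref{SEC:gen} we construct the semigroup and prove its smoothing property.
Sec.~\ref{SEC:sto} introduces the noise and contains the main result,
Theorem~\ref{THM:main}.

\section{General framework}\label{SEC:frame}

Consider a finite graph with vertices $\alpha=1,\dots,n$ and edges $e_j$,
$j=1,\dots,m$. Each edge is a copy of $[0,1]$, running from the vertex $e_j(0)$
to the vertex $e_j(1)$. We write $u=(u_1,\dots,u_m)$ for the state on the edges
and $d=(d^1,\dots,d^n)$ for the state at the vertices. Given $r>0$, the
\emph{segment} of $d$ at time $t$ is $d_t(\theta):=d(t+\theta)$,
$\theta\in[-r,0]$. The linear problem is
\begin{equation}\label{EQN:sys}
\begin{cases}
\dot u_j(t,x)=(c_ju_j')'(t,x), & x\in(0,1),\ j=1,\dots,m,\\
u_j(t,k)=d^{e_j(k)}(t), & k=0,1,\ j=1,\dots,m,\\
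\dot d(t)=Cu(t)+Bd(t)+\Phi d_t,
\end{cases}
\end{equation}
with $u(0)$, $d(0)$ and $d_0$ prescribed. The \emph{flux} and the \emph{delay}
operators are
\[
Cu:=C_0u'(0)+C_1u'(1),\qquad
\Phi\eta:=\int_{[-r,0]}\eta(\theta)\,\mu(d\theta).
\]

\begin{Assumptions}\label{ASS:lin}\leavevmode
\begin{description}
\item[(i)] $c_j\in C^1([0,1])$ for every $j$, and $c_*:=\min_{j,x}c_j(x)>0$;
\item[(ii)] $B$ is a real $n\times n$ matrix, and $C_0,C_1$ are real
$n\times m$ matrices;
\item[(iii)] $\mu$ is a signed Borel measure on $[-r,0]$ with finite total
variation $\|\mu\|$.
\end{description}
\end{Assumptions}

In \cite{CDP} the matrix $B$ is diagonal and non-positive, and $C$ is a signed
sum of derivatives over the edges incident to each vertex. Point (ii) covers
such sums with either sign convention, and with or without the weights $c_j$.

We work in the real Hilbert spaces
\[
X^2:=L^2(0,1)^m,\quad Z^2:=L^2(-r,0;\RR^n),\quad
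\XX:=X^2\times\RR^n,\quad \EP:=\XX\times Z^2 .
\]
An element of $X^2$ is regarded as a scalar function on the disjoint union of
the edges. The norms $\|\cdot\|_p$, the scalar product
$\langle\cdot,\cdot\rangle$ and the constant function $\one$ refer to this
union. In the variable $\bX(t)=(u(t),d(t),d_t)$, system \eqref{EQN:sys} reads
$\dot\bX=\cA\bX$, where
\begin{align*}
\cA(u,d,\eta)&:=\bigl((cu')',\ Cu+Bd+\Phi\eta,\ \eta'\bigr),\\
D(\cA)&:=\bigl\{(u,d,\eta)\in H^2(0,1)^m\times\RR^n\times H^1(-r,0;\RR^n):\\
&\hspace{8em} u_j(k)=d^{e_j(k)}\text{ for all }j,k,\quad \eta(0)=d\bigr\}.
\end{align*}

\begin{Remark}\label{REM:pos}
Nothing is lost by asking $c_*>0$: if some $c_j$ vanishes at a point $x_0$,
then $\cA$ is not closed, and so it generates no semigroup. To see this, take
$0\ne\varphi\in C_c^\infty(0,1)$ and intervals
$[a_\varepsilon,a_\varepsilon+\varepsilon]\subset[0,1]$ containing $x_0$. Let
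$u_\varepsilon(x)=\varepsilon^{3/2}\varphi((x-a_\varepsilon)/\varepsilon)$ on
$e_j$, and $u_\varepsilon=0$ on the other edges. As $\varepsilon\to0$,
$(u_\varepsilon,0,0)\to0$ in the graph norm of $\cA$, while
$\|u_\varepsilon''\|_2=\|\varphi''\|_2$. If $\cA$ were closed, the open mapping
theorem would make its graph norm equivalent to the norm of
$H^2\times\RR^n\times H^1$, a contradiction.
\end{Remark}

From now on $T>0$ is fixed. The letter $M$ denotes constants, possibly
different from line to line, which depend only on $T$ and on the coefficients
of the problem.

\section{On the generator and its semigroup}\label{SEC:gen}

We use two textbook semigroups. The first is the Dirichlet heat semigroup
$S(t)$ on $X^2$, which acts on each edge separately and is generated by
\[
A_Dv:=(cv')',\qquad D(A_D):=\bigl(H^2(0,1)\cap H^1_0(0,1)\bigr)^m .
\]
The operator $A_D$ is self-adjoint and non-positive, its graph norm is
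equivalent to the $H^2$ norm, and $S(t)\psi\ge0$ whenever $\psi\ge0$, see,
e.g., \cite{Bre,Oua}. By the spectral theorem, $t\mapsto S(t)\psi$ is smooth
from $(0,\infty)$ to $D(A_D)$ for every $\psi\in X^2$. The second is the left
shift $(N(t)\zeta)(\theta):=\zeta(t+\theta)$ on $Z^2$, where $\zeta$ is
extended by zero to $(0,\infty)$. Its generator is
\[
A_\theta\zeta:=\zeta',\qquad
D(A_\theta):=\{\zeta\in H^1(-r,0;\RR^n):\zeta(0)=0\}.
\]

\begin{Lemma}\label{LEM:dir}
Under Assumptions \ref{ASS:lin} there is $\kappa>0$ such that, for all
$\psi\in X^2$ and $t>0$,
\begin{gather}
\|S(t)\psi\|_2\le\kappa\,t^{-1/4}\|\psi\|_1,\label{EQN:nash}\\
\int_0^t|CS(s)\psi|\,ds\le\kappa\,\bigl\langle|\psi|,\one-S(t)\one\bigr\rangle
\le\kappa\|\psi\|_1.\label{EQN:flux}
\end{gather}
\end{Lemma}

\begin{proof}
Put $w(t)=S(t)\psi$. The spectral theorem gives
$c_*\|w'\|_2^2\le-\langle A_Dw,w\rangle\le t^{-1}\|\psi\|_2^2$. Since $w$
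vanishes at the endpoints,
\[
\|w\|_\infty^2\le2\|w\|_2\|w'\|_2\le2(c_*t)^{-1/2}\|\psi\|_2^2 .
\]
As $S(t)$ is symmetric, \eqref{EQN:nash} follows by duality.

Suppose now that $\psi\ge0$. Then $w(s)$ is non-negative and vanishes at the
endpoints, so that $w_j'(s,0)\ge0\ge w_j'(s,1)$. Hence, for $\kappa$ large
enough and all $s>0$,
\[
-\frac{d}{ds}\langle w(s),\one\rangle
=\sum_{j=1}^m\bigl(c_j(0)|w_j'(s,0)|+c_j(1)|w_j'(s,1)|\bigr)
\ge\kappa^{-1}|Cw(s)| .
\]
The integral of the left-hand side over $(0,t)$ is
$\langle\psi,\one-S(t)\one\rangle$. Applying this to the positive and negative
parts of a general $\psi$ gives the first inequality in \eqref{EQN:flux}. The
second holds because $S(t)\one\ge0$.
\end{proof}

We recall the Miyadera--Voigt theorem, see \cite[Cor.~III.3.16]{EN}.

\begin{Theorem}\label{THM:MV}
Let $\cA_0$ generate a $C_0$-semigroup $\cT_0$ on a Banach space $E$, and let
$\cA_1:D(\cA_0)\to E$ be linear and bounded for the graph norm. If there are
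$\tau>0$ and $q<1$ with $\int_0^\tau|\cA_1\cT_0(t)x|_E\,dt\le q|x|_E$ for all
$x\in D(\cA_0)$, then $\cA_0+\cA_1$, with domain $D(\cA_0)$, generates a
$C_0$-semigroup.
\end{Theorem}

We apply it with the whole vertex law as the perturbation, so that in the
unperturbed problem the vertex values stay constant.

\begin{Theorem}\label{THM:gen}
Under Assumptions \ref{ASS:lin}, $\cA$ generates a $C_0$-semigroup
$(\cT(t))_{t\ge0}$ on $\EP$.
\end{Theorem}

\begin{proof}
On $D(\cA)$ write $\cA=\cA_0+\cA_1$, with
$\cA_0(u,d,\eta):=((cu')',0,\eta')$. For $d\in\RR^n$ let $\Lambda d:=(\ell,d,d)$,
where the last entry is the constant history and
\[
\ell_j(x):=d^{e_j(0)}+\bigl(d^{e_j(1)}-d^{e_j(0)}\bigr)
\frac{\int_0^x c_j(y)^{-1}dy}{\int_0^1c_j(y)^{-1}dy}.
\]
Then $\Lambda d\in D(\cA)$ and $\cA_0\Lambda d=0$. Every $\bX\in\EP$ can be
written uniquely as $\bX=(v,0,\zeta)+\Lambda d$, and $\bX\mapsto(v,d,\zeta)$ is
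an isomorphism of $\EP$. In these coordinates $D(\cA)$ becomes
$D(A_D)\times\RR^n\times D(A_\theta)$, and $\cA_0$ becomes
$\operatorname{diag}(A_D,0,A_\theta)$. Thus $\cA_0$ generates the semigroup
\[
\cT_0(t)\bX=(S(t)v,0,N(t)\zeta)+\Lambda d,
\]
and $\cA_1\bX=(0,Cv+\Phi\zeta,0)+\cA_1\Lambda d$ is bounded for the graph norm
of $\cA_0$. For $\bX\in D(\cA)$, Fubini's theorem, \eqref{EQN:flux} and the
Cauchy--Schwarz inequality give
\begin{align*}
\int_0^\tau|\cA_1\cT_0(t)\bX|_\EP\,dt
&\le\int_0^\tau|CS(t)v|\,dt
+\int_{[-r,0]}\int_0^\tau|\zeta(t+\theta)|\,dt\,|\mu|(d\theta)+M\tau|d|\\
&\le\kappa\|\one-S(\tau)\one\|_2\|v\|_2
+\sqrt\tau\,\|\mu\|\,|\zeta|_{Z^2}+M\tau|d| .
\end{align*}
The coefficients of $\|v\|_2$, $|\zeta|_{Z^2}$ and $|d|$ tend to $0$ with
$\tau$, so Theorem \ref{THM:MV} applies.
\end{proof}

The next estimate is the central step. It shows that \eqref{EQN:nash} survives
the coupling at the vertices.

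\begin{Proposition}\label{PRO:smooth}
Under Assumptions \ref{ASS:lin}, for all $\psi\in X^2$ and $0<t\le T$,
\[
|\cT(t)(\psi,0,0)|_\EP\le Mt^{-1/4}\|\psi\|_1 .
\]
\end{Proposition}

\begin{proof}
By density we may assume $\psi\in D(A_D)$. The curve $\bY(s):=(S(s)\psi,0,0)$
is then $C^1$ in $\EP$ and continuous in $D(\cA)$, and
$\cA\bY(s)-\dot\bY(s)=(0,CS(s)\psi,0)$. Integrating the derivative of
$s\mapsto\cT(t-s)\bY(s)$, we find
\[
\cT(t)(\psi,0,0)=(S(t)\psi,0,0)+\int_0^t\cT(t-s)\,(0,CS(s)\psi,0)\,ds .
\]
The semigroup $\cT$ is bounded on $[0,T]$. By \eqref{EQN:nash} and
\eqref{EQN:flux}, the norm of the right-hand side is therefore at most
$\kappa(t^{-1/4}+M)\|\psi\|_1$.
\end{proof}

Note that the delay operator does not appear in this proof, because the
comparison curve has zero history.

\section{The stochastic problem}\label{SEC:sto}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfy the usual
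conditions, and let $W=(W^1,W^2)$ be a cylindrical $(\mathcal F_t)$-Wiener
process on $\XX=X^2\times\RR^n$. We replace the two evolution equations in
\eqref{EQN:sys} by
\[
\begin{cases}
\dot u_j=(c_ju_j')'+f_j(t,x,u_j)+g_j(t,x,u_j)\,\dot W^1_j,\\[0.5ex]
\dot d^\alpha=(Cu+Bd+\Phi d_t)^\alpha
+\tilde g_\alpha(t,d^\alpha,d_t)\,\dot W^2_\alpha .
\end{cases}
\]
The hypotheses on the new coefficients are those of \cite{CDP}.

\begin{Assumptions}\label{ASS:nonlin}\leavevmode
\begin{description}
\item[(i)] $f_j,g_j:[0,T]\times[0,1]\times\RR\to\RR$ are measurable, bounded,
and Lipschitz in the last variable, uniformly in the first two;
\item[(ii)] $\tilde g_\alpha:[0,T]\times\RR\times Z^2\to\RR$ are measurable,
bounded, and Lipschitz in the last two variables, uniformly in the first.
\end{description}
\end{Assumptions}

For a bounded function $h\in X^2$ and $\tilde h\in\RR^n$, define the
multiplication operator
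\[
\Pi(h,\tilde h)\in\mathcal L(\XX;\EP),\qquad
\Pi(h,\tilde h)(v,z):=\bigl(hv,(\tilde h_\alpha z_\alpha)_\alpha,0\bigr).
\]
For $\bX=(u,d,\eta)$ we set
\begin{gather*}
F(t,\bX):=\bigl((f_j(t,\cdot,u_j))_j,0,0\bigr),\qquad
G(t,\bX):=\Pi(\mathbf g(t,\bX)),\\
\mathbf g(t,\bX):=\bigl((g_j(t,\cdot,u_j))_j,
(\tilde g_\alpha(t,d^\alpha,\eta))_\alpha\bigr).
\end{gather*}
The maps $F(t,\cdot):\EP\to\EP$ and $\mathbf g(t,\cdot):\EP\to\XX$ are bounded
and Lipschitz, uniformly in $t$, and $G$ is bounded in operator norm. Moreover
$F(t,\bX)$ and $G(t,\bX)(v,z)$ are measurable in $t$ and, by dominated
convergence, continuous in $\bX$; hence they are jointly measurable. The
problem takes the form
\begin{equation}\label{EQN:abs}
d\bX(t)=[\cA\bX(t)+F(t,\bX(t))]\,dt+G(t,\bX(t))\,dW(t),\qquad
\bX(0)=\bX_0\in\EP .
\end{equation}

\begin{Definition}
A \emph{mild solution} of \eqref{EQN:abs} is an adapted process
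$\bX\in L^2(\Omega;C([0,T];\EP))$ such that, for each $t\in[0,T]$, almost
surely,
\begin{equation}\label{EQN:mild}
\bX(t)=\cT(t)\bX_0+\int_0^t\cT(t-s)F(s,\bX(s))\,ds
+\int_0^t\cT(t-s)G(s,\bX(s))\,dW(s).
\end{equation}
\end{Definition}

The stochastic integral is well defined thanks to the following result, where
$|\cdot|_{HS}$ is the Hilbert--Schmidt norm.

\begin{Proposition}\label{PRO:HS}
Under Assumptions \ref{ASS:lin} and \ref{ASS:nonlin}, for all $0<t\le T$,
$s\in[0,T]$ and $\bX,\bY\in\EP$,
\begin{align}
|\cT(t)G(s,\bX)|_{HS}&\le Mt^{-1/4},\label{EQN:HS1}\\
|\cT(t)(G(s,\bX)-G(s,\bY))|_{HS}&\le Mt^{-1/4}|\bX-\bY|_\EP.\label{EQN:HS2}
\end{align}
\end{Proposition}

\begin{proof}
Since $\Pi$ is linear and $\mathbf g$ is bounded and Lipschitz, both claims
follow from
\begin{equation}\label{EQN:HS}
|\cT(t)\Pi(h,\tilde h)|_{HS}^2\le Mt^{-1/2}\bigl(\|h\|_2^2+|\tilde h|^2\bigr).
\end{equation}
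The $n$ basis vectors of $\RR^n$ contribute at most $M|\tilde h|^2$ to the
left-hand side. It remains to consider $Qv:=\cT(t)(hv,0,0)$ on $X^2$. Cut the
edges into dyadic intervals $I$ of length $2^{-k}$, and let $V_k$ be the span
of the orthonormal functions $2^{k/2}\one_I$. By Proposition \ref{PRO:smooth}
and the Cauchy--Schwarz inequality,
\[
\bigl|Q|_{V_k}\bigr|_{HS}^2=\sum_I2^k|Q\one_I|_\EP^2
\le Mt^{-1/2}\sum_I2^k\Bigl(\int_I|h|\Bigr)^2\le Mt^{-1/2}\|h\|_2^2 .
\]
The spaces $V_k$ increase and their union is dense, so the left-hand side
tends to $|Q|_{HS}^2$.
\end{proof}

\begin{Remark}
This recovers \cite[Prop.~4.2]{CDP}, on which the control application in that
paper is also based. It matters that \eqref{EQN:HS} involves $\|h\|_2$. A bound
through the operator norm of the multiplier would involve $\|h\|_\infty$, which
suffices for \eqref{EQN:HS1} but not for \eqref{EQN:HS2}.
\end{Remark}

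\subsection{Existence and uniqueness of the mild solution}

What remains is standard, and we include it for completeness. Besides the
It\^o isometry we use two facts on predictable Hilbert--Schmidt valued
integrands $\Xi$, see \cite[Ch.~4]{DPZ}. The first is the moment inequality
\[
\EE\Bigl|\int_0^T\Xi\,dW\Bigr|^6
\le M\,\EE\Bigl(\int_0^T|\Xi|_{HS}^2\,d\sigma\Bigr)^3 .
\]
The second is the stochastic Fubini theorem: if $\Xi$ also depends, jointly
measurably, on a parameter $s$, and
$\int(\EE\int_0^T|\Xi|_{HS}^2\,d\sigma)^{1/2}ds<\infty$, then the integrals in
$ds$ and in $dW(\sigma)$ may be exchanged.

\begin{Theorem}\label{THM:main}
Under Assumptions \ref{ASS:lin} and \ref{ASS:nonlin}, for every $\bX_0\in\EP$
equation \eqref{EQN:abs} has a mild solution, unique up to
indistinguishability. It is mean square continuous and adapted to the augmented
filtration generated by $W$.
\end{Theorem}

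\begin{proof}
For $\beta>0$ let $\mathcal H$ be the Hilbert space of classes of predictable
$\EP$-valued processes with
\[
\|\bX\|_\beta^2:=\EE\int_0^Te^{-\beta t}|\bX(t)|_\EP^2\,dt<\infty .
\]
For $\bX\in\mathcal H$ denote the right-hand side of \eqref{EQN:mild} by
$\Psi\bX(t)$.

We first show that $\Psi\bX$ has an adapted version in
$L^2(\Omega;C([0,T];\EP))$. Its first two terms are continuous and bounded. For
the third we use the factorization of \cite{DKZ}. Set
\[
U(s):=\int_0^s(s-\sigma)^{-1/5}\,\cT(s-\sigma)G(\sigma,\bX(\sigma))\,dW(\sigma).
\]
By \eqref{EQN:HS1}, the squared Hilbert--Schmidt norm of the integrand is at
most $M(s-\sigma)^{-9/10}$. This gives $\sup_{s\le T}\EE|U(s)|_\EP^6<\infty$,
and it justifies the use of the stochastic Fubini theorem. Since
$\int_\sigma^t(t-s)^{-4/5}(s-\sigma)^{-1/5}ds=\pi/\sin(\pi/5)$, we obtain
\[
\int_0^t\cT(t-s)G(s,\bX(s))\,dW(s)
=\frac{\sin(\pi/5)}{\pi}\int_0^t(t-s)^{-4/5}\,\cT(t-s)U(s)\,ds .
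\]
As $s^{-4/5}\in L^{6/5}(0,T)$, H\"older's inequality shows that the convolution
on the right is bounded from $L^6(0,T;\EP)$ to the supremum norm. It maps
continuous functions to continuous functions, hence by density it takes values
in $C([0,T];\EP)$. This provides the required version, which we use from now
on. In particular $\Psi$ maps $\mathcal H$ into itself.

Next, the Lipschitz property of $F$, the It\^o isometry and \eqref{EQN:HS2}
give
\begin{equation}\label{EQN:contr}
\EE|\Psi\bX(t)-\Psi\bY(t)|_\EP^2
\le M\int_0^t(t-s)^{-1/2}\,\EE|\bX(s)-\bY(s)|_\EP^2\,ds,\qquad t\in[0,T].
\end{equation}
Multiplying by $e^{-\beta t}$ and integrating, we get
$\|\Psi\bX-\Psi\bY\|_\beta^2\le M\sqrt{\pi/\beta}\,\|\bX-\bY\|_\beta^2$. For
large $\beta$ the map $\Psi$ is therefore a contraction, with a unique fixed
point $\bX\in\mathcal H$. By \eqref{EQN:contr}, its continuous representative
$\Psi\bX$ satisfies \eqref{EQN:mild} for every $t$, and so is a mild solution.
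Conversely, every mild solution is a fixed point of $\Psi$, and two continuous
processes which agree in $\mathcal H$ are indistinguishable.

Mean square continuity follows by dominated convergence. Finally, the
construction can be carried out in the augmented filtration of $W$, and by
uniqueness it yields the same process.
\end{proof}

This is \cite[Th.~4.5]{CDP}, and the case $f=0$ is \cite[Th.~4.3]{CDP}.

\end{document}
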